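# Network Experiments under Misspecified Fractional Exposure: Minimax Rates for the Global Treatment Effect

Claude

*Autonomous unpublished manuscript*

**Abstract.** Network experiments are often analyzed by counting a unit as fully treated when it and most of its neighbors are treated. It has not been known how much precision this *fractional exposure* assumption buys on a general network, or how much survives when neighbors carry unknown, unequal weights. We answer both questions up to absolute constants. Consider $N$ units with degrees at most $d$. Suppose that each unit is unaffected by a weighted share $\delta$ of disagreeing neighbors, and that its weights are at most $b$ times the uniform ones. On worst-case networks, the minimax mean squared error for the global treatment effect, over all designs and estimators, has order

$$\min\Big\{1,\ \frac{d^2}{N},\ \frac{bd}{\delta N},\ \Big(\frac{d}{\delta N}\Big)^{2/3}\Big\}.$$

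For fixed $\delta$, consistency is therefore possible on every network with $d=o(N)$, whatever the weights. The previous general guarantee required $d=o(\sqrt N)$. One design attains the rate for all $b$ and $\delta$, by enforcing a bound on the ratio of true to working exposure propensities. Under strong misspecification, every unbiased estimator and every linear estimator is polynomially suboptimal, under any design.

## 1 Introduction

A launch decision depends on the *global average treatment effect* (GATE), the difference between treating everyone and treating no one. On a network, an experiment can reproduce these two situations only locally, and neighborhoods that overlap cannot receive opposite treatments in full.

**Example:** *A messaging service tests a new feature. The analyst regards a user as treated if the user and three quarters of their contacts have it. Each user, however, talks mostly to a few contacts, and the analyst does not know which.*

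Insisting on fully treated neighborhoods is costly. The best general guarantee is a mean squared error of order $d^2/N$ (Kandiros et al., 2024), which is uninformative once $d\ge\sqrt N$. Ugander et al. (2013) proposed the fractional condition in the example as a relaxation. They obtained a variance linear in the degree, but only on networks of restricted growth. They also asked what happens when the exposure condition is wrong, and suggested that accepting some bias might pay.

Schröder et al. (2026) describe a misspecified exposure mapping by bounds on the *ratio of true to working exposure propensities*, and use it for partial identification. We show that an experimenter can enforce a similar bound by design, simultaneously for all weights and at many levels of strictness. Our contributions are:

① We determine the minimax rate in all four parameters $N,d,b,\delta$ (Theorem 4.5). Already under correct specification, with a fixed fraction, this improves $d^2/N$ to $d/N$ without a growth condition.

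② We attain the rate with one design that depends only on the network. The sensitivity parameters can thus be varied after the experiment.

③ We identify when bias is necessary, and show that under strong misspecification an optimal estimator must also be nonlinear in the outcomes (Theorem 4.8).

## 2 Related work

**Designs for the GATE:** Graph cluster randomization and fractional exposure are due to Ugander et al. (2013); see also Eckles et al. (2017). Ugander and Yin (2023) randomize the clustering. Our design is a version of their weighted *1-hop-max* scheme, with a particular choice of priorities. Ego-cluster designs also allow focal units to lose some neighbors (Saint-Jacques et al., 2019), and Liu et al. (2026) analyze model-based estimators for them. The conflict graph design of Kandiros et al. (2024) uses full neighborhoods. Its risk is of the order of the largest eigenvalue of the two-hop graph divided by $N$, which can be $d^2/N$.

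**Minimax theory:** Kandiros, Harshaw and Sävje (2026) bound the risk over all designs and estimators under arbitrary neighborhood interference. Karwa and Airoldi (2026) allow any correctly specified exposure mapping in the sense of Aronow and Samii (2017). They treat a threshold contrast, and determine the GATE rate on networks of restricted growth. Faridani and Niehaus (2022) optimize over designs and linear estimators under spatial decay. *In our problem, the analyst does not know which units are exposed.*

**Misspecified exposure:** Sävje (2024) studies what standard estimators target when the mapping is wrong. Schröder et al. (2026) and Weinstein and Nevo (2026) give sensitivity analyses for a given assignment mechanism. *We optimize the mechanism as well.*

**Borrowed tools:** Our propensity bound leads to a contamination model of the kind studied by Horowitz and Manski (1995). Combining intervals across scales goes back to Lepski (1990); see also Devroye et al. (2016). Hiding a shift inside contamination is a standard lower-bound device (Chen et al., 2018). Kandiros, Harshaw and Sävje (2026) use Le Cam's method with priors on potential outcomes.

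**Research gap:** To our knowledge, the minimax rate for the GATE under fractional exposure on general networks was unknown, with or without misspecification.

## 3 Setup

**Notation:** The letters $c,C,N_0$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants. We write $(x)_+=\max\{x,0\}$. Logarithms are natural.

### 3.1 Network setting

The network $\mathcal G$ is a known undirected graph on $N$ nodes. Node $i$ has neighbors $\mathcal N_i$, degree $n_i\le d$, and closed neighborhood $B_i=\mathcal N_i\cup\{i\}$. We take $d\ge2$. A *schedule* is a collection of fixed potential outcome functions $Y_i:\{0,1\}^N\to[-1,1]$. The GATE is

$$\tau=\frac1N\sum_i\tau_i,\qquad \tau_i=Y_i(\mathbf 1)-Y_i(\mathbf 0).$$

A *design* draws a treatment vector $T$, possibly together with auxiliary variables. An *estimator* is any function of these variables and the outcomes $Y_i(T)$.

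### 3.2 Exposure mappings

Fix $b\ge1$ and $\delta\in(0,1/2]$.

**Assumption 3.1 (Fractional exposure with unknown weights).** Each non-isolated node $i$ has weights $0\le w_{ij}\le b/n_i$ on $\mathcal N_i$ that sum to one. Call $i$ *exposed to* $z\in\{0,1\}$ under $t$ if

$$t_i=z\qquad\text{and}\qquad\sum_{j\in\mathcal N_i}w_{ij}\mathbf 1[t_j\ne z]<\delta .$$

Whenever $i$ is exposed to $z$, we have $Y_i(t)=Y_i(z\mathbf 1)$.

Let $\mathcal M(\mathcal G,b,\delta)$ be the set of schedules that satisfy this for some weights. It accommodates analogues of the three misspecifications considered by Schröder et al. (2026).

① **Unequal weights:** The value $b=1$ forces uniform weights. The value $b=d$ leaves them unrestricted.

② **Unknown thresholds:** Outcomes of the form $y_i(t_i,\mathbf 1[\sum_jw_{ij}t_j\ge c_i])$ are included for all unit-specific $c_i\in[\delta,1-\delta]$.

③ **Higher-order spillovers:** As in Ugander et al. (2013), the outcome of a unit exposed to neither arm is unrestricted. It may depend on distant treatments.

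### 3.3 Objective: the minimax risk under misspecification

We study

$$\mathcal R=\max_{\mathcal G}\ \inf_{\text{design},\ \hat\tau}\ \sup_{Y\in\mathcal M(\mathcal G,b,\delta)}\mathbb E(\hat\tau-\tau)^2,$$

where $\mathcal G$ ranges over networks with $N$ nodes and degrees at most $d$. Throughout,

$$\kappa=\frac{d}{\delta N},\qquad \rho=\min\Big\{1,\ \frac{d^2}N,\ b\kappa,\ \kappa^{2/3}\Big\}.$$

## 4 Our design and estimation framework

We first derive propensity bounds from the design (Section 4.1). We then construct two estimators (Section 4.2) and establish their optimality (Section 4.3). Proofs are in Supplement A.

### 4.1 Derivation of the propensity bounds

Let $v_i$ be the measure with mass $1$ at $i$ and mass $1/n_i$ at each neighbor of $i$. Put

$$\alpha_k=1+\frac1{2d}\sum_{i\ne k}v_i(B_k).$$

**Design.** Independently for every node $k$, draw a priority $U_k\sim\mathrm{Unif}[0,\alpha_k]$ and a fair coin $Z_k\in\{0,1\}$. Give node $j$ the treatment $T_j=Z_k$, where $k$ minimizes $U_k$ over $B_j$.

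The factors $\alpha_k$ handicap nodes whose neighborhoods cover large parts of many others. Define the set of nodes that $i$ *loses* as

$$L_i=\{j\in B_i:\ U_k<U_i\text{ for some }k\in B_j\}.$$

Every node of $B_i\setminus L_i$ receives treatment $Z_i$.

For a bandwidth $h\in(0,1]$, let $A_i=\mathbf 1[U_i\le h]$. Our *working* exposure mapping declares $i$ exposed to $Z_i$ when $A_i=1$. It is misspecified, but by an amount that we control.

**Lemma 4.1 (Propensity ratio).** *For all weights, all $i$ and both $z$,*

$$1-\frac{2dh}{\delta}\ \le\ \frac{P(A_i=1,\ Z_i=z,\ i\text{ is exposed to }z)}{P(A_i=1,\ Z_i=z)}\ \le\ 1 .$$

**Intuition:** Each node in $B_i$ has at most $d$ other claimants, and each of them beats $i$ with probability at most $h$. The expected lost weight is therefore small, wherever the weight sits. Unlike in Schröder et al. (2026), the two events in the ratio are nested. The ratio thus bounds the share of contaminated observations directly.

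For $m\in[1,N]$, take $h=m/N$ and define

$$\hat\tau_m=\frac2m\sum_i\min\{\alpha_i,\sqrt m\}\,A_i\,(2Z_i-1)\,Y_i(T).$$

**Theorem 4.2 (Bounds at every scale).** *For every schedule in $\mathcal M(\mathcal G,b,\delta)$ and every $x>0$,*

$$P\big(|\hat\tau_m-\tau|>x\big)\le\frac{16\kappa m}{x}+\frac{C}{(mx^2)^5}.$$

### 4.2 Estimators

• **Disadvantage of a single bandwidth.** The two terms in Theorem 4.2 balance at $m=\kappa^{-2/3}$ and $x=\kappa^{1/3}$. But the first term decays too slowly in $x$ to give a mean squared error of order $\kappa^{2/3}$. The obstacle is real: many units may put their weight inside one neighborhood $B_k$, and a high priority for $k$ then contaminates them all at once. Smaller bandwidths are noisier but suffer this less often. We use them to supply cut-offs.

> **Algorithm 1 (Nested cut-offs, for $\kappa\le1$).**
> 1. Set $m_j=8^{-j}\kappa^{-2/3}$ and $x_j=4^j\kappa^{1/3}$. Let $J$ be the largest $j\ge0$ with $x_j\le1$.
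> 2. Form $I_j=[\hat\tau_{m_j}-x_j,\ \hat\tau_{m_j}+x_j]$ for $j=0,\dots,J$.
> 3. Start from $\hat\tau_{m_0}$. Project it successively onto $I_1,\dots,I_J$, and finally onto $[-2,2]$.
> 4. Output the result $\hat\tau_{\rm cut}$.

**Theorem 4.3.** *If $\kappa\le1$, then on every network and for every $b$, $\ \mathbb E(\hat\tau_{\rm cut}-\tau)^2\le C\kappa^{2/3}$.*

• **An unbiased estimator for mild misspecification.** When $b$ is small, exposure can be certified from the unweighted share of lost neighbors. Put

$$\lambda=\max\Big\{\frac\delta b,\frac1d\Big\},\qquad h=\frac{\lambda}{4d},\qquad W_i=A_i\Big(1-\frac{v_i(L_i)}{\lambda}\Big)_+ .$$

The numbers $p_i=\mathbb EW_i$ are determined by the design. Define

$$\hat\tau_{\rm unb}=\frac2N\sum_i\frac{W_i}{p_i}\,(2Z_i-1)\,Y_i(T).$$

The linear taper in $W_i$ limits the influence of each priority on the weights of other units.

**Theorem 4.4.** *On every network, $\hat\tau_{\rm unb}$ is unbiased over $\mathcal M(\mathcal G,b,\delta)$, and*

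$$\operatorname{Var}(\hat\tau_{\rm unb})\le512\,\min\{d^2/N,\ b\kappa\}.$$

### 4.3 Theoretical properties

From now on, let $N\ge N_0$ and $2\le d\le N/8$. For larger $d$, monotonicity in $d$ and the next theorem give $\mathcal R\asymp1$.

• **① Minimax optimality.**

**Theorem 4.5 (Minimax rate).** *For all $b\ge1$ and $\delta\in(0,1/2]$, we have $\ c\rho\le\mathcal R\le C\rho$.*

Uniform consistency is therefore possible exactly when $d\min\{d,1/\delta\}=o(N)$, a condition free of $b$. Misspecification multiplies the risk by $b$ until $b$ reaches $\min\{\delta d,\kappa^{-1/3}\}$. Beyond that point it costs nothing further.

The fractional $q$-neighborhood model of Ugander et al. (2013) requires $Y_i(t)=Y_i(z\mathbf 1)$ whenever $i$ and at least $qn_i$ of its neighbors receive $z$. For $1/2<q<1$, it contains $\mathcal M(\mathcal G,1,\min\{2(1-q),1/2\})$ and is contained in $\mathcal M(\mathcal G,1,1-q)$. This gives the following.

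**Corollary 4.6 (Correct specification).** *For $1/2<q<1$, the minimax risk under fractional $q$-neighborhood exposure has order*

$$\min\Big\{1,\ \frac{d^2}{N},\ \frac{d}{(1-q)N}\Big\}.$$

Higher-order spillovers account for at most a logarithmic factor of the lower bound.

**Proposition 4.7 (First-order interference).** *If each $Y_i$ must also depend only on the treatments in $B_i$, the minimax risk is at least $c\rho/\log d$. For $b=1$ it is at least $c\rho$.*

• **② Necessity of bias and nonlinearity.** Call an estimator *linear* if it equals $\omega_0+\sum_i\omega_iY_i(T)$, with coefficients that may depend arbitrarily on the design variables. Horvitz–Thompson, Hájek and least-squares estimators are linear.

**Theorem 4.8.**

*(a) There is a network on which, under any design, every estimator that is unbiased over $\mathcal M(\mathcal G,b,\delta)$ has maximum risk at least $c\min\{1,d^2/N,b\kappa\}$.*

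*(b) Let $\delta\le1/4$, $d\ge\sqrt N$ and $b\ge N/d$. There is a network on which, under any design, every linear estimator has maximum risk at least $c\sqrt{d/N}$. This holds even under first-order interference.*

Part (a) makes the suggestion of Ugander et al. precise. As $\kappa\to0$, accepting bias improves the rate exactly when $\min\{b,\delta d\}\gg\kappa^{-1/3}$. In part (b), for fixed $\delta$, Algorithm 1 achieves the smaller order $(d/N)^{2/3}$.

• **③ Valid intervals of optimal length.**

**Corollary 4.9.** *Under our design, there is an interval of length $C\sqrt\rho$ with coverage at least $0.9$ over $\mathcal M(\mathcal G,b,\delta)$. Conversely, there is a network on which, under any design, every interval with this coverage has expected length at least $c\sqrt\rho$ at some schedule that does not depend on the treatments at all.*

The data therefore cannot substitute for a sensitivity analysis in $(b,\delta)$.

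## 5 Illustration

The table evaluates the results for $d=\sqrt N$ and $\delta=1/4$.

| Setting | Order of the mean squared error |
|---|---|
| Guarantee from full neighborhoods | $1$ |
| Minimax, $b=1$ | $N^{-1/2}$ |
| Minimax, $1\le b\le N^{1/6}$ | $bN^{-1/2}$ |
| Minimax, $b\ge N^{1/6}$ | $N^{-1/3}$ |
| Best linear estimator, $b=d$ | at least $N^{-1/4}$ |
| Best unbiased estimator, $b=d$ | at least $1$ |

**Conclusion:** Fractional exposure removes the $\sqrt N$ degree barrier, even when the weights are unknown. Our upper bounds hold on every network. The lower bounds concern worst-case networks, so a particular network may allow faster rates. We have not optimized the constants.

## A Proofs

### A.1 Proof of Lemma 4.1

Let $v_i^*$ have mass $1$ at $i$ and mass $w_{ij}$ at each neighbor $j$. Let $v$ be either $v_i$ or $v_i^*$. Its total mass is at most $2$, and each $j\in B_i$ lies in $B_k$ for at most $d$ indices $k\ne i$. Hence

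$$\sum_{k\ne i}v(B_k)\le2d,\qquad\text{and consequently}\qquad\sum_k\alpha_k\le2N.\tag{1}$$

If $A_i=1$, every $j\in L_i$ lies in some $B_k$ with $k\ne i$ and $A_k=1$. These $A_k$ are independent of $(A_i,Z_i)$, and $\mathbb EA_k=h/\alpha_k\le h$. Therefore

$$\mathbb E[v(L_i)\mid A_i=1,Z_i]\le2dh.\tag{2}$$

If $v_i^*(L_i)<\delta$, then $i\notin L_i$ and the neighbors that disagree with $Z_i$ have weight below $\delta$. So $i$ is exposed to $Z_i$. Markov's inequality and (2) give the lemma. ∎

### A.2 Proof of Theorem 4.2

Put $\phi_i=2(2Z_i-1)Y_i(Z_i\mathbf 1)$. These variables are independent of each other and of $U$, with $|\phi_i|\le2$ and $\mathbb E\phi_i=\tau_i$. Write $\bar\alpha_i=\min\{\alpha_i,\sqrt m\}$ and

$$\tilde\tau_m=\frac1m\sum_i\bar\alpha_iA_i\phi_i .$$

**Step 1: Contamination.** The $i$th terms of $\hat\tau_m$ and $\tilde\tau_m$ agree when $i$ is exposed to $Z_i$. Otherwise they differ by at most $4\alpha_iA_i/m$. By Lemma 4.1,

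$$\mathbb E|\hat\tau_m-\tilde\tau_m|\le\frac4m\cdot Nh\cdot\frac{2dh}\delta=8\kappa m .$$

**Step 2: Sampling error.** We have $\mathbb E\tilde\tau_m=N^{-1}\sum_i(\bar\alpha_i/\alpha_i)\tau_i$. By (1), at most $2N/\sqrt m$ nodes have $\alpha_i>\sqrt m$. Hence $|\mathbb E\tilde\tau_m-\tau|\le4/\sqrt m$.

Next, $\sqrt m(\tilde\tau_m-\mathbb E\tilde\tau_m)$ is a sum of independent centered terms bounded by $4$. Its variance is at most $(4/m)\sum_i\alpha_ih\le8$. By Bernstein's inequality, its absolute value exceeds $s$ with probability at most $2\exp\{-s^2/(16+8s/3)\}$. It follows that $\mathbb E|\tilde\tau_m-\tau|^{10}\le Cm^{-5}$.

Apply Markov's inequality at level $x/2$ to each of the two errors. ∎

### A.3 Proof of Theorem 4.3

For $0\le j\le J$ we have $m_j\le\kappa^{-2/3}\le N$ and $m_j=2^j/x_j^2\ge1$, so Theorem 4.2 applies. Since $\kappa m_j/x_j=32^{-j}$ and $(m_jx_j^2)^5=32^j$,

$$P(\tau\notin I_j)\le C\,32^{-j}.$$

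Projection onto an interval containing $\tau$ cannot increase the distance to $\tau$. If every $I_j$ contains $\tau$, the final error is therefore at most $x_0$. Otherwise, let $j$ be the largest index with $\tau\notin I_j$.

- If $j<J$, the error is at most $2x_{j+1}=8x_j$ after projection onto $I_{j+1}$, and it does not grow afterwards.
- If $j=J$, the final error is at most $4\le16x_J$, because $x_J>1/4$.

Thus

$$\mathbb E(\hat\tau_{\rm cut}-\tau)^2\le x_0^2+256\sum_{j=0}^Jx_j^2\,P(\tau\notin I_j)\le x_0^2\Big(1+C\sum_{j\ge0}2^{-j}\Big)\le C\kappa^{2/3}.\qquad∎$$

### A.4 Proof of Theorem 4.4

**Step 1: Unbiasedness.** By (2) and $2dh/\lambda=1/2$, we have $p_i\ge h/(2\alpha_i)$.

Suppose $W_i>0$. Then $v_i(L_i)<\lambda\le1/2$, so $i\notin L_i$. If $\lambda=1/d$, then $L_i$ is empty, since each neighbor has mass at least $1/d$. If $\lambda=\delta/b$, then $v_i^*(L_i)\le b\,v_i(L_i)<\delta$. In both cases $i$ is exposed to $Z_i$. Hence

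$$\hat\tau_{\rm unb}=\frac1N\sum_i\frac{W_i}{p_i}\phi_i,\qquad f(U):=\mathbb E[\hat\tau_{\rm unb}\mid U]=\frac1N\sum_i\frac{W_i}{p_i}\tau_i,$$

and $\mathbb Ef=\tau$.

**Step 2: Variance due to the coins.** Since $0\le W_i\le1$,

$$\mathbb E\operatorname{Var}(\hat\tau_{\rm unb}\mid U)\le\frac4{N^2}\sum_i\frac1{p_i}\le\frac{16}{Nh}.$$

**Step 3: Variance due to the priorities.** The Efron–Stein inequality states that $\operatorname{Var}f\le\sum_k\mathbb E(f-f_k)^2$ whenever $f_k$ does not depend on $U_k$ (Boucheron et al., 2013, Theorem 3.1). Let $f_k$ be $f$ evaluated with $U_k=\infty$.

This replacement sets $W_k$ to zero. For $i\ne k$, it can change $W_i$ only if $A_i=A_k=1$, and it changes $L_i$ only inside $B_k$. The change in $W_i$ is then at most $s_{ik}:=\min\{1,v_i(B_k)/\lambda\}$. Therefore

$$|f-f_k|\le\frac{4}{Nh}A_k(\alpha_k+X_k),\qquad X_k=\sum_{i\ne k}\alpha_iA_is_{ik}.$$

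The definition of $\alpha_k$ gives

$$\mathbb EX_k=h\sum_{i\ne k}s_{ik}\le\frac{2dh}\lambda\,\alpha_k=\frac{\alpha_k}2 .$$

Also $\operatorname{Var}X_k\le h\sum_{i\ne k}\alpha_is_{ik}$. By (1), $h\sum_{k\ne i}s_{ik}\le1/2$, so $\sum_k\operatorname{Var}X_k\le N$. As $A_k$ and $X_k$ are independent and $\alpha_k\ge1$,

$$\operatorname{Var}f\le\frac{32}{N^2h^2}\sum_k\frac h{\alpha_k}\Big(\frac54\alpha_k^2+\operatorname{Var}X_k\Big)\le\frac{112}{Nh}.$$

The total variance is at most $128/(Nh)=512\,d/(\lambda N)$, which is the claim. ∎

### A.5 Auxiliary theory for the lower bounds

Put $\bar r=\min\{N/(4d),\ d,\ b\lfloor1/\delta\rfloor\}\ge2$. Fix an integer $r\in[2,\bar r]$ and set

$$\ell=\min\{r,\lfloor1/\delta\rfloor\},\qquad K=(r+1)\Big\lfloor\frac N{2d(r+1)}\Big\rfloor .$$

Then $\ell\ge2$, $\ \delta\le1/\ell\le b/r$, $\ K\ge r+1$, and $N/(4d)\le K\le N/(2d)$.

**The network.** Let $\mathcal H$ be a graph on $K$ vertices with degrees at most $r$. We build a network from it as follows.

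1. Replace each vertex by a *group* of $\lfloor d/2\rfloor$ nodes, called *egos*.
2. Replace each edge by one *link* node, adjacent to all egos of both groups.
3. Add private links, adjacent to all egos of one group, until every group has exactly $r$ links.
4. Fill up to $N$ nodes with isolated nodes.

The first three steps use at most $K(d/2+r)\le N$ nodes. All degrees are at most $d$, and there are $n_e\ge N/12$ egos. All other nodes get outcome zero.

**The priors.** A *labeling* assigns to each group $g$ and assignment $t$ a value $\psi_g(t)\in\{0,1\}$, such that at least one link of $g$ has treatment $\psi_g(t)$. Each group also has a baseline $\xi_g$ with density

$$\varphi(y)=8\sin^2(4\pi y),\qquad y\in[1/4,1/2].$$

The groups are partitioned into blocks. Baselines are shared within a block and independent across blocks, and the labeling must be constant on each block.

Independently, each ego $i$ draws $V_i\sim\mathrm{Unif}[0,1]$ and a uniformly random set $S_i$ of $\ell$ of its links. It puts weight $1/\ell$ on each link in $S_i$. Given $t$ and its group $g$, write $\psi=\psi_g(t)$. Let $P_{\rm opp}$ be the probability, over $S_i$, that all of $S_i$ has treatment $1-\psi$. Let $P_{\rm mix}$ be the probability that $S_i$ contains both treatments.

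For $0\le\theta\le\ell/(4r)$, set $Y_i(t)=\mathbf 1[V_i\le\mu_i(t)]$, where

$$\mu_i(t)=\begin{cases}\xi_g+\theta z,&\text{if all of }S_i\text{ has treatment }z,\\[2pt] \xi_g+\theta\psi+\theta(2\psi-1)\,P_{\rm opp}/P_{\rm mix},&\text{otherwise.}\end{cases}\tag{3}$$

Write $P_\theta$ for the resulting joint law of the schedule and the data.

**Lemma A.1.**

*(i) The schedule lies in $\mathcal M(\mathcal G,b,\delta)$, and $N\tau\sim\mathrm{Bin}(n_e,\theta)$. For $\theta=0$, it does not depend on $t$.*

*(ii) Given $T=t$ and the baselines, the egos' outcomes are independent Bernoulli variables with means $\xi_g+\theta\psi_g(t)$.*

*Proof.* (i) Egos have degree $r$, so the weights are admissible. Since $1/\ell\ge\delta$, exposure to $z$ forces all of $S_i$ to have treatment $z$, and then $Y_i(t)=Y_i(z\mathbf 1)$. Moreover $\tau_i=\mathbf 1[\xi_g<V_i\le\xi_g+\theta]$. The last claim is immediate from (3).

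(ii) Suppose $s\ge1$ links of $g$ have treatment $\psi$. There are $\binom{r-s}{\ell}$ sets containing none of them. There are $s\binom{r-s}{\ell-1}$ sets containing exactly one, and these are mixed because $\ell\ge2$. Hence $P_{\rm opp}\le(r/\ell)P_{\rm mix}$. So the last term of (3) is at most $1/4$ in absolute value, and $\mu_i(t)\in[0,1]$. If $P_{\rm mix}=0$, then $P_{\rm opp}=0$ and the second case never occurs. Averaging (3) over $S_i$ gives

$$\xi_g+\theta\psi+\theta(1-2\psi)P_{\rm opp}+\theta(2\psi-1)P_{\rm opp}=\xi_g+\theta\psi.\qquad∎$$

Thus the unexposed egos exactly cancel the evidence provided by egos exposed to the other arm.

Let $H$ denote the $L^2$ distance between square-root densities. It dominates total variation and does not increase under Markov kernels, and $H^2$ is subadditive over products. The function $\sqrt\varphi$ is absolutely continuous on $\mathbb R$, with $\|(\sqrt\varphi)'\|_2=4\pi$. Shifting one baseline by $\theta$ therefore costs at most $4\pi\theta$ in $H$. By Lemma A.1(ii), conditionally on the design variables, the laws of the outcomes under $P_0$ and $P_\theta$ satisfy

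$$H\le4\pi\theta\sqrt{M(T)},\tag{4}$$

where $M(t)$ is the number of blocks labeled $1$.

**Lemma A.2.** *Suppose that $P(M(T)\le m)\ge1/2$, $\ \theta\le1/(16\pi\sqrt m)$ and $N\theta\ge384$. Then every estimator has maximum risk at least $c\theta^2$.*

*Proof.* By (4), the total variation distance between the data laws is at most $1/2+1/8$. Under $P_0$, we have $\tau=0$. Under $P_\theta$, Chebyshev's inequality gives

$$P_\theta(\tau<\theta/24)\le\frac{4}{n_e\theta}\le\frac18.\tag{5}$$

Also $P_0(\hat\tau\ge\theta/48)+P_\theta(\hat\tau<\theta/48)\ge3/8$. So, under one of the two priors, $|\hat\tau-\tau|\ge\theta/48$ with probability at least $1/8$. ∎

### A.6 Proof of Theorem 4.5

The upper bound follows from Theorems 4.3 and 4.4 and from the estimator $0$, whose risk is at most $4$.

For the lower bound, take

$$r=\Big\lfloor\min\big\{\bar r,\ (N/(d\delta^2))^{1/3}\big\}\Big\rfloor\ge2 .$$

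We claim that

$$\frac{rd}N\ge\frac\rho8,\qquad\sqrt{\frac{rd}N}\le\frac{2\ell}r.\tag{6}$$

The first inequality follows from $\lfloor y\rfloor\ge y/2$ for $y\ge1$. The second is immediate if $\ell=r$. Otherwise $\ell\ge1/(2\delta)$, while $r^3\le N/(d\delta^2)$ gives $\sqrt{rd/N}\le1/(\delta r)$.

Let $\mathcal H$ be a disjoint union of cliques of size $r+1$, with one block per clique. Consider any assignment and any clique.

- If some group has all its links treated, then every group in the clique has a treated link. Label the clique $1$.
- Otherwise every group has an untreated link. Label the clique $0$.

This is a valid labeling, and $M(t)\le m:=N/(rd)$ for all $t$.

Take $\theta=\sqrt{rd/N}/(16\pi)$. By (6), $\theta\le\ell/(4r)$. Also $N\theta\ge384$ for $N\ge N_0$. Lemma A.2 and (6) give $\mathcal R\ge c\rho$. ∎

### A.7 Proof of Proposition 4.7

Take $r$ as in Section A.6.

If $b=1$, then $\ell=r$. Use the construction of Section A.6, but set $Y_i(t)=0$ when the links of $i$ are mixed. Outcomes are then first-order, and Lemma A.1(i) still gives membership in the class and the law of $\tau$. Any group with unanimous links agrees with the label of its clique. The data are therefore still generated from the values $\xi_g+\theta\psi_g(T)$ by a kernel that does not involve $\theta$. So (4) and the bound $c\rho$ remain valid.

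For general $b$, put $u=\lceil\log r\rceil$ and $m=\lceil256uK/r\rceil$. Note that $u\ge1$ and $2u\le r+1$.

**Step 1: Choice of $\mathcal H$.** We find a graph on $K$ vertices, with degrees at most $r$, in which any two disjoint $m$-sets are joined by at least $2mu$ edges.

Draw a random graph on $2K$ vertices with edge probability $r/(8K)$. Expected degrees are at most $r/4$. By two applications of Markov's inequality, with probability at least $1/2$ there are at least $K$ vertices of degree at most $r$.

The number of edges between two fixed disjoint $m$-sets is binomial, with mean at least $32mu$. By Chernoff's bound, it falls below half its mean with probability at most $e^{-4mu}$. There are at most $(2eK/m)^{2m}\le r^{2m}\le e^{2mu}$ such pairs. So all pairs have enough edges, except with probability $e^{-2}<1/2$.

Both events therefore occur for some graph. Let $\mathcal H$ be its induced subgraph on $K$ vertices of degree at most $r$.

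**Step 2: One arm is scarce.** Call a group *nearly $z$* if fewer than $u$ of its links differ from $z$. Since $2u\le r+1$, no group is both nearly $0$ and nearly $1$.

Suppose an assignment had $m$ groups of each kind. Every link between the two sets disagrees with one of its two groups, so there would be fewer than $2mu$ such links. This contradicts Step 1.

Hence, under any design, there is a $z$ such that fewer than $m$ groups are nearly $z$ with probability at least $1/2$. The class is invariant under swapping the treatment labels, so we may take $z=1$.

**Step 3: The prior.** Let each group be its own block, and label it $1$ exactly when it is nearly $1$. This is a valid labeling that depends only on the group's own links. So (3) defines first-order outcomes.

Take $\theta=1/(16\pi\sqrt m)$. We have

$$64N/(rd)\le m\le129\,uN/(rd).$$

The first inequality and (6) give $\theta\le\ell/(4r)$. The second and $u\le r$ give $N\theta\ge384$ for $N\ge N_0$. Lemma A.2 yields a risk of at least $c\,rd/(uN)\ge c\rho/\log d$. ∎

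### A.8 Proof of Theorem 4.8

**(a)** Use the cliques and labeling of Section A.6, now with $r=\lfloor\bar r\rfloor$ and any $0<\theta\le\ell/(4r)$. Let $\hat\tau$ be unbiased, with finite maximum risk $R$. Then

$$\mathbb E_\theta\hat\tau-\mathbb E_0\hat\tau=\theta n_e/N\ge\theta/12 .$$

By the Cauchy–Schwarz inequality, with $H$ the distance between the two data laws,

$$(\mathbb E_\theta\hat\tau-\mathbb E_0\hat\tau)^2\le2H^2\,(\mathbb E_0\hat\tau^2+\mathbb E_\theta\hat\tau^2).$$

Averaging the square of (4) over the design gives $H^2\le16\pi^2\theta^2N/(rd)$. Further, $\mathbb E_0\hat\tau^2\le R$ and $\mathbb E_\theta\hat\tau^2\le2R+2\mathbb E_\theta\tau^2\le2R+2\theta$. Divide by $\theta^2$ and let $\theta\downarrow0$. This gives

$$R\ge c\,rd/N\ge c\min\{1,\ d^2/N,\ b\kappa\}.$$

**(b)** Let $r=\lfloor N/(4d)\rfloor$, so that $2\le r\le\min\{d,b\}$. Build the network of Section A.5 from a single clique on $r+1$ vertices. Since $N/(4d)\le r+1\le N/(2d)$, it fits in $N$ nodes, and egos form a fraction $\nu\ge1/12$ of them.

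Write $t_{gk}$ for the treatment of the link between groups $g$ and $k$. Let $z_g$ be the majority treatment among the links of $g$, with ties resolved as $0$.

Consider a linear estimator with finite maximum risk $R$. The class is invariant under $Y\mapsto-Y$, so deleting $\omega_0$ does not increase $R$. Let $\omega_g$ be the sum of the coefficients in group $g$. We apply the risk bound to three families of first-order schedules. In each, the egos of group $g$ share an outcome $Y_g$, and all other outcomes are zero.

1. Let the $Y_g$ be constant signs. Then $\tau=0$. Averaging over independent fair signs gives $\mathbb E\sum_g\omega_g^2\le R$.

2. Let $Y_g=\mathbf 1[z_g=z]$, with uniform weights. Then $\tau=(2z-1)\nu$. With $\Omega_z=\sum_{g:z_g=z}\omega_g$, we obtain $\mathbb E(\Omega_1-\nu)^2\le R$ and $\mathbb E(\Omega_0+\nu)^2\le R$.

3. Fix $k$ and $z$. Let $Y_k=0$, and $Y_g=\mathbf 1[z_g=z,\ t_{gk}\ne z]$ for $g\ne k$. Egos in $g$ put half their weight on the link to $k$ and spread the other half uniformly. This is admissible because $b\ge r$. As $\delta\le1/4$, exposure to an arm forces both $t_{gk}$ and $z_g$ to equal that arm, so that $Y_g=0$. The schedule therefore lies in the class and has $\tau=0$. We obtain $\mathbb E(D_k^z)^2\le R$, where
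$$D_k^z=\sum_{g\ne k}\omega_g\mathbf 1[z_g=z,\ t_{gk}\ne z].$$

A link between two groups with opposite majorities disagrees with exactly one of them. Hence

$$\Omega_0\Omega_1=\sum_k\omega_kD_k^{1-z_k}.$$

By families 1 and 3 and the Cauchy–Schwarz inequality, $\mathbb E|\Omega_0\Omega_1|\le R\sqrt{2(r+1)}$. By family 2,

$$\mathbb E|\Omega_0\Omega_1|\ge\nu^2-2\nu\sqrt R-R .$$

If $R\le\nu^2/16$, the right side is at least $\nu^2/4$. In every case, $R\ge c/\sqrt r\ge c\sqrt{d/N}$. ∎

### A.9 Proof of Corollary 4.9

The first claim follows from the upper bound in Theorem 4.5 and Markov's inequality.

For the second, use the priors of Section A.6. By (4), the data laws are within $1/4$ in total variation. Let $I$ have coverage at least $0.9$. Then $P_0(0\in I)\ge0.9$, and (5) gives $P_\theta(\sup I\ge\theta/24)\ge0.9-1/8$.

Under $P_0$, both events therefore hold with probability at least $0.8-1/8-1/4>0.4$. So the expected length of $I$ under $P_0$ is at least $\theta/60\ge c\sqrt\rho$. By Lemma A.1(i), $P_0$ is supported on schedules that do not depend on the treatments. ∎
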